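# Actively Learning Chordal Queries under Linear TGDs and FO-Rewritable ELHI Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate under which ontologies conjunctive queries (CQs) can be learned in polynomial time from membership queries alone. Arities are bounded, and targets are chordal CQs of bounded clique size, which include the α-acyclic CQs. We prove learnability under every fixed set of linear tuple-generating dependencies (TGDs) that is *locally finite* and, for a fixed number of answer variables, under every fixed first-order rewritable ELHI ontology. For linear TGDs whose existential rules export at most one variable, the running time is polynomial also in the ontology. This fails for two exported variables: under a fixed set of inclusion dependencies, learning ELI queries takes queries of exponential total size. Our main technical result concerns frontiers of reduced CQs without isolated Boolean atoms. For linear TGDs with single-atom heads, all these frontiers exist if and only if the ontology is locally finite, and then they are of polynomial size.

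## 1 Introduction

A domain expert who cannot write down a query may still be able to judge its answers on sample data. Angluin's framework of exact learning [1] models this situation. A learner and an oracle share an ontology O and a signature Σ, and the oracle holds a target query q_T. A *membership query* asks whether a tuple ā is an answer to q_T on an ABox A under O. An *equivalence query* submits a hypothesis and, if it is wrong, receives a counterexample. The targets are *polynomial time learnable* if some learner identifies q_T up to equivalence, with running time always polynomial in the sizes of q_T, O, Σ and the largest counterexample received so far. They are *polynomial query learnable* if the total size of the queries obeys such a bound. Learners that need only membership queries are the most attractive, since the expert never has to read a query.

Without ontologies, ten Cate and Dalmau [7] give such a learner for c-acyclic CQs, that is, CQs that are Berge-acyclic once the answer variables are removed. Funk, Jung and Lutz [10] give one for ELI queries (ELIQs) under DL-Lite ontologies, and later add role inclusions or restricted functionality [11]. Their learners for EL and for Horn DL-Lite also use equivalence queries [9,12]. In [10], they propose to move from DL-Lite to linear TGDs [6], its standard generalization in database theory. For inclusion dependencies, ten Cate, Dalmau and Opršal [8] show that finitely many examples characterize each c-acyclic query, but they obtain neither polynomial bounds nor an efficient learner.

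This paper shows how far the extension to linear TGDs goes. In general it fails. There is a fixed set of inclusion dependencies of arity at most three under which ELIQs are not polynomial query learnable, even if a bounded number of equivalence queries is allowed. These dependencies make one individual adjacent to all nodes of an infinite anonymous tree. We call an ontology *locally finite* if, roughly, it never forces an infinite neighborhood. Its universal models may still be infinite. Our main result is that, for bounded arity, membership queries suffice for polynomial time learning under every fixed locally finite set of linear TGDs. The targets may be any chordal CQs of bounded clique size, with any number of answer variables. This class contains the c-acyclic and the α-acyclic CQs, as well as cyclic queries such as triangles. If each existential rule exports at most one variable, as in DL-Lite with role inclusions, the running time is polynomial in the ontology too. The lower bound uses two exported variables, so this threshold is exact.

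The result also reaches beyond linear rules. We deduce that, for a fixed number of answer variables, the same targets are polynomial time learnable from membership queries under *every* fixed ELHI ontology that is first-order (FO) rewritable. Such ontologies may use conjunction and qualified existential restrictions on the left of inclusions. The known lower bounds for conjunction [9,11] are thus an effect of the size of the ontology.

As in [7,10,11], the learner moves through *frontiers*: finite sets of strict generalizations of a query that cover all its strict generalizations in the target class. For linear TGDs with single-atom heads, we show that local finiteness is exactly what makes frontiers exist, for reduced CQs without isolated Boolean atoms. Hence, for a fixed such ontology, either one of these queries has no finite frontier or all of them have polynomial ones. Without ontologies, finite frontiers relative to classes of bounded treewidth were known from restricted dualities [15], but by a non-elementary construction; see [7].

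All proofs are in the appendix.

## 2 Preliminaries

**Queries.** Fix a constant w ≥ 2, on which the degrees of our polynomials depend. All relation symbols have arity between 1 and w. A *term* is a constant or a variable, and homomorphisms between sets of atoms fix constants. The answer variables c_1,…,c_k of a CQ are pairwise distinct, and the learner knows k. We regard them as constants and do not require them to occur. A CQ q is then a finite set of atoms, and var(q) is the set of its quantified variables. We write |q| for the number of atoms and ‖·‖ for size. A single atom is also a CQ.

An ABox is a finite set of atoms over individual names. We write A,O ⊨ q(ā) if q(ā) holds in all models of A and O. We write p ⊆_O q if every answer to p is an answer to q on every ABox, and ≡_O for mutual containment. By reading p as an ABox, the learner can decide p ⊆_O q_T with one membership query. A set of examples (A,ā), each labeled positive or negative, *uniquely characterizes* q within a class if q is, up to ≡_O, the only query of the class that agrees with the labels.

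A graph is *w-chordal* if its vertices can be ordered so that the earlier neighbors of each vertex, its *parents*, form a clique with fewer than w vertices. Equivalently, it has no clique with w+1 vertices and no chordless cycle of length at least four. An order or an obstruction can be found in polynomial time [17]. The graph G(q) has vertex set var(q) and joins distinct variables that occur in a common atom. We call q *w-chordal* if G(q) is.

A CQ is *acyclic* if its atoms can be ordered so that, for each atom, those of its variables that occur earlier all occur in one earlier atom. This is α-acyclicity [4] with the answer variables ignored. Ordering variables by first occurrence shows that acyclic CQs are w-chordal. ELI concepts are built from ⊤ and concept names by ⊓ and ∃R.C, where R is a role name r or its inverse r⁻. An ELIQ is an ELI concept viewed as a unary CQ. Every ELIQ is acyclic.

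**Ontologies.** A *linear TGD*, or *rule*, has the form β → ∃z̄ H, with β an atom, H a finite set of atoms, and no constants. It *exports* the variables common to β and H, and it is *existential* if z̄ is nonempty. It is an *inclusion dependency* if H is one atom and no atom repeats a variable. A *linear ontology* is a finite set of rules. It is *narrow* if each existential rule exports at most one variable. DL-Lite ontologies with role inclusions and without disjointness constraints are narrow, when ⊤ is read as a unary symbol that holds at all arguments of all atoms.

An *ELHI ontology* is a finite set of inclusions between ELI concepts and inclusions between roles. It is *FO-rewritable* if for each ELIQ some first-order formula defines its answers on all ABoxes. Outside Theorem 5 and its proof, O is linear.

**Universal Models.** For an atom α, let ch(α) be its Skolem chase. This is the closure of {α} under the rules, where each choice of a rule and of values for its exported variables has its own fresh variables, called *nulls*. For a CQ p, let U(p) be the union of the sets ch(α), α ∈ p, with disjoint nulls. A union of models of a linear ontology is a model, so U(p) is a universal model. Thus p ⊆_O q if and only if q maps homomorphically to U(p).

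**Reduced Queries.** A variable of q is *shared* if it occurs in at least two atoms. For α ∈ q, let S(α) be the set of shared variables in α. The atom α is *detached* if it has no shared variable and no constant. To *dissolve* a shared variable is to replace it, in each atom that contains it, by a fresh variable private to that atom.

We call q *reduced for q′* if q ⊆_O q′ and this containment is lost whenever an atom is deleted or a shared variable is dissolved. We call q *reduced* if it is reduced for itself. A CQ that is reduced for some q′ is reduced, and every CQ is equivalent to a reduced one.

**Local Finiteness.** A *star* for an atom α is a finite set N of atoms with α ∈ N such that

- (S1) some homomorphism from N to ch(α) fixes the terms of α;
- (S2) whenever a rule body matches an atom of N that contains a term of α, the match extends to a match of the head in N.

The ontology O is *locally finite* if every atom has a star. For example, under A(x) → ∃y (r(x,y) ∧ A(y)), the atom A(x) has an infinite chase and the star {A(x), r(x,y), A(y)}. If ch(α) is finite, it is itself a star.

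Stars can be renamed along with their atoms, and {α} is a star if the symbol of α does not occur in O. Local finiteness is therefore witnessed by a finite list of stars, which we call a *star system*.

**Lemma 1.** Every narrow ontology is locally finite, and a star system for it can be computed in polynomial time.

## 3 Constructing Frontiers under Linear TGDs

We show that locally finite ontologies admit polynomial frontiers, and then prove a converse. The members of a frontier are not required to be chordal.

**Definition 1.** A *frontier* of a CQ q w.r.t. O is a finite set 𝓕 of CQs such that

1. q ⊆_O F for all F ∈ 𝓕;
2. F ⊈_O q for all F ∈ 𝓕;
3. for every w-chordal p with q ⊆_O p and p ⊈_O q, some F ∈ 𝓕 satisfies F ⊆_O p.

**Theorem 1.** Given a linear ontology O, a star system for O, and a reduced CQ q without detached atoms, a frontier of q w.r.t. O can be computed in polynomial time.

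Detached atoms have to be excluded. Under the example rule above, ∃x A(x) implies all finite r-paths, but each of its strict generalizations implies only finitely many of them. The learner will deal with detached atoms separately, so we carry out the construction for an arbitrary reduced q. It has three steps.

**Step 1: The base.** For α ∈ q, let B(α) consist of a star N(α) together with a star N(γ) for every γ ∈ N(α) that contains no term of α. Each star uses fresh variables besides the terms of its own atom. Let B be the union of the sets B(α). The terms of the stars N(α), α ∈ q, are *near*, and the other terms of B are *far*.

Let π be a map whose values include terms of B, and let S be a set of shared variables of q. A *π-lift* of S is a map τ with π(τ(v)) = v for all v ∈ S. An atom φ *supports* α ∈ q *at* τ if τ maps S(α) into var(φ), and its restriction to S(α) extends to a homomorphism from α to ch(φ). The next lemma replaces reasoning about U(F) by a condition on single atoms of F.

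**Lemma 2.** Let π be a homomorphism from a CQ F to B. If F ⊆_O q, there is a π-lift σ of all shared variables of q such that every α ∈ q is supported at σ by an atom of F.

We will therefore replace the near terms of B by many copies, arranged so that no such σ exists.

**Step 2: The copies.** In a *labeled graph*, every nonempty clique has a label from a finite set Λ. A *constraint* 𝒞 is a class of labeled complete graphs with at most w vertices that is closed under isomorphisms and induced subgraphs. A labeled graph *satisfies* 𝒞 if each of its cliques induces a member of 𝒞. The following lemma is in the spirit of the universal graphs of [14,15] and the conformal covers of [3].

**Lemma 3.** For every constraint 𝒞 there is a labeled graph K that satisfies 𝒞 and to which every w-chordal labeled graph satisfying 𝒞 has a label-preserving homomorphism. Given a membership test for 𝒞, the graph K can be computed in time polynomial in |Λ|.

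In the constraints that we use, the label of each vertex a includes a near term π(a), and we say that a lies *over* π(a). The remaining choices depend on q. A variable that is not shared has all its neighbors in one atom, so the obstructions in the first two cases consist of shared variables.

*Case 1: G(q) has a clique with w+1 vertices.* There are no further labels or conditions.

*Case 2: G(q) has no such clique, but has a chordless cycle v_1,…,v_m with m ≥ 4.* Each vertex also carries a bit. Adjacent vertices over variables of the cycle must have different bits if they lie over v_1 and v_m respectively, and equal bits otherwise. This corresponds to the doubling of cycles in [7,10].

*Case 3: q is w-chordal.* Restrict a witnessing order to the shared variables, and let S(v) be the set of earlier shared neighbors of v. The shared variables and the atoms of q are called *items*. An item ι is a *root* if S(ι) = ∅. Otherwise it is a *child* of the last variable v in S(ι), and then S(ι) ⊆ S(v) ∪ {v}. Items with the same nonempty set S(ι) are children of the same variable.

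We form one constraint for each root ρ that is not a detached atom. The label of a clique may name one item. A lift τ *blames* ι if either τ(S(ι)) is a nonempty clique whose label names ι, or ι = ρ. The condition is:

> If a π-lift of S(v) ∪ {v} onto a clique blames the variable v, then it blames a child of v.

A label thus points to a part of q that fails. Such pointers are attached to single elements in [7,16]. Here they are attached to cliques.

**Step 3: The atoms.** For each constraint from Step 2, take the graph K from Lemma 3 and regard its vertices as variables. Consider the atoms φ obtained from an atom of B by replacing each occurrence of a near term with some vertex over that term. Occurrences of constants may also be left unchanged. Let F_K contain those φ such that

- (F1) the vertices in φ form a clique of K, possibly empty;
- (F2) in Case 3, φ supports no α ∈ q at a π-lift that blames α.

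Let 𝓕_q be the set of these queries F_K.

**Lemma 4.** For reduced q, the set 𝓕_q can be computed in polynomial time and satisfies Conditions 1 and 2 of Definition 1. Moreover, let p be w-chordal with q ⊆_O p. Then F ⊆_O p for some F ∈ 𝓕_q in each of the following situations:

1. q is not w-chordal;
2. p ⊈_O q, and p ⊆_O α for all detached atoms α of q.

Theorem 1 follows. For rules with single-atom heads, and in particular for inclusion dependencies, local finiteness is also necessary. Queries may here use unary symbols that do not occur in O.

**Theorem 2.** Let O be a fixed linear ontology with single-atom heads. The following are equivalent:

1. O is locally finite;
2. every reduced acyclic CQ without detached atoms has a frontier w.r.t. O;
3. every reduced CQ without detached atoms has a frontier w.r.t. O, and one can be computed in polynomial time.

## 4 Learning Chordal CQs

We begin by showing that some restriction on linear ontologies is needed. For m ∈ {1,2}, let O_m consist of the following inclusion dependencies, where 1 ≤ j ≤ m and b ∈ {0,1}:

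- s_j(x,y) → ∃z T_{jb}(x,y,z) and s_j(x,y) → s(x,y);
- T_{jb}(x,y,z) → s_j(x,z), T_{jb}(x,y,z) → d(y,z), and T_{jb}(x,y,z) → L_b(z);
- d(y,z) → e(y,z) and d(y,z) → e(z,y).

An atom s_j(x,y) generates an infinite binary d-tree below y, and all nodes of this tree are s-successors of x.

**Theorem 3.** For every n ≥ 1, the following hold.

1. There is an ELIQ with O(n) atoms such that every set of examples that uniquely characterizes it within the ELIQs under O_1 has at least 2^n atoms in total.
2. Every algorithm that learns ELIQs under O_2 with membership and equivalence queries can be forced, by a target with O(n) atoms, to pose queries with at least 2^n − O(n) atoms in total. This holds even if hypotheses may be arbitrary CQs.

Moreover, ELIQs are not polynomial query learnable under O_2 with membership queries and a bounded number of equivalence queries.

The last statement bounds the number of equivalence queries because our oracle sometimes returns the hypothesis as a counterexample, which enlarges the learner's budget. We now turn to the main positive result.

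**Theorem 4.**

1. Under every fixed locally finite linear ontology, w-chordal CQs are polynomial time learnable using only membership queries. If O and a star system are part of the input, the running time is polynomial in ‖q_T‖, |Σ|, k, ‖O‖ and the size of the star system.
2. Under narrow ontologies, w-chordal CQs are learnable using only membership queries, in time polynomial in ‖q_T‖, |Σ|, k and ‖O‖.

The learner needs no bound on the size of q_T, and its output is w-chordal.

Point 2 follows from Point 1 and Lemma 1. For Point 1 we use Algorithm 1, whose outline follows [7,10]. The subroutine reduce deletes atoms and dissolves shared variables for as long as a membership query confirms that the result is contained in q_T. Each such operation decreases the number of atoms plus the number of shared variables. Hence reduce runs in polynomial time, and its result is reduced for q_T.

**Algorithm 1.** Learning w-chordal CQs

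```
q := reduce(q_0)
while some F in 𝓕_q satisfies F ⊆_O q_T do
    q := reduce(F)
return q
```

The initial query q_0 is chosen so that detached atoms never need to be generalized.

**Lemma 5.** Using membership queries, one can compute in polynomial time a CQ q_0 ⊆_O q_T such that q_0 ⊆_O α implies q_T ⊆_O α for all constant-free atoms α.

**Lemma 6.** Let q_1, q_2, … be CQs over Σ that are reduced for q_T, with q_i ⊆_O q_{i+1} and q_{i+1} ⊈_O q_i for all i. The length of this sequence is polynomial in |q_T| + |Σ| + k. Moreover, |q_i| ≤ |q_T| for all i.

By Lemmas 4 and 6, the algorithm stops in polynomial time. Its output q satisfies q_0 ⊆_O q ⊆_O q_T, so q_T implies all detached atoms of q by Lemma 5. No member of 𝓕_q is contained in q_T. Lemma 4 with p = q_T thus shows that q is w-chordal and that q_T ⊆_O q. This proves Theorem 4.

A w-chordal CQ over Σ that agrees with q_T on all membership queries of the run would produce the same output. We obtain the following.

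**Corollary 1.** Under a narrow ontology, or a fixed locally finite one, every w-chordal CQ over Σ is uniquely characterized within the w-chordal CQs over Σ by examples of polynomial total size.

Disjointness constraints rule out efficient learning from membership queries alone [10]. As in [10], one satisfiable positive example restores learnability for unary targets in which every atom is connected to the answer variable. Appendix C gives the argument. It also shows that the polynomial dependence on the star system in Theorem 4 cannot be avoided.

We next leave linear ontologies.

**Theorem 5.** Fix an FO-rewritable ELHI ontology O and a number k. Then w-chordal CQs over concept and role names with k answer variables are polynomial time learnable under O using only membership queries.

The proof encodes the types of O by fresh unary symbols of a narrow ontology L, similarly to the linearization in [13], and runs Algorithm 1 under L. The difficulty is that the oracle knows neither L nor the new symbols. We translate each membership query into an infinite model of O by pairing elements with types, a device related to the templates of [5] and the adjoints of [8]. FO-rewritability lets us replace this model by a small ABox. Theorem 5 applies, for instance, to each fixed Horn DL-Lite ontology with role inclusions and without disjointness constraints [2].

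Finally, our restrictions on the targets cannot simply be dropped.

**Proposition 1.** Already for the empty ontology, neither the CQs of treewidth at most five nor the acyclic CQs of unbounded arity are polynomial query learnable using only membership queries.

## 5 Outlook

For single-atom heads, Theorem 2 characterizes the linear ontologies that admit frontiers. We do not know whether local finiteness is decidable, and we do not claim that it is necessary for learnability. A classification of the linear or the ELHI ontologies that admit efficient learning from membership queries remains open. Theorem 3 also does not settle polynomial query learnability under linear TGDs with unboundedly many equivalence queries. Another natural step is to add keys, which would require versions of Lemma 3 that respect functionality.

## A Additional Preliminaries

A *derivation* of p′ from p is a pair (f,h), where f: p′ → p maps atoms to atoms and h is a homomorphism from p′ to U(p) with h(β) ∈ ch(f(β)) for all β ∈ p′. One exists if and only if p ⊆_O p′.

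Since ch(f(β)) is a model that contains h(β), the map h extends to U(p′) so that each ch(β) is sent into ch(f(β)). Derivations can therefore be composed, and their atom maps compose as functions.

**Lemma 7.** Let (f,h) be a derivation of p′ from p.

1. Suppose f is injective and y is shared in p′. Then h(y) is a term of f(β) for every β that contains y. In particular, h(y) is a constant or a shared variable of p.
2. Suppose p is reduced for q′ and p′ ⊆_O q′. Then f is surjective. If f is also injective, every shared variable of p is the h-image of a shared variable of p′.

*Proof.* For Point 1, h(y) occurs in the chases of two distinct atoms of p and so is not a null.

For Point 2, an atom outside the image of f could be deleted from p. Now let f be injective, and suppose the shared variable v of p is not the image of any shared variable. Dissolve v, turning each α ∈ p into α⁻ and p into p⁻. Map each β ∈ p′ by h, followed by the natural isomorphism from ch(f(β)) to ch(f(β)⁻). By Point 1, shared variables of p′ are sent to terms of p, and these differ from v. The isomorphisms fix those terms, so the maps agree on shared variables. Hence p⁻ ⊆_O p′ ⊆_O q′, a contradiction. ∎

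*Proof of Lemma 1.* Let N be the least subset of ch(α) that contains α and is closed under applying rules to atoms that contain a term of α. It satisfies (S1) and (S2).

Non-existential rules create no terms. So the terms of any atom of ch(α) all occur in α, or all occur in one head atom produced by an existential rule. If that head atom contains a term of α, this term is the only exported value, and together with the rule it determines the head. Thus at most (1 + w‖O‖)(1 + ‖O‖)w^w atoms of ch(α) contain a term of α. Each of them contributes at most ‖O‖ atoms to N. Finally, up to renaming there are at most ‖O‖w^w atoms α to consider. ∎

## B Proofs for Section 3

*Proof of Lemma 2.* By (S1), there is a homomorphism η from B to U(q) that fixes the terms of q and sends each B(α) into ch(α). Choose f: F → q with π(φ) ∈ B(f(φ)) for all φ ∈ F. Then (f,ηπ) is a derivation of F from q.

Let (g,h) be any derivation of q from F, and let (fg,θ) be the composite derivation of q from q. By Lemma 7, fg is surjective and hence bijective, and θ permutes the shared variables. Composing (g,h) with a suitable power of (fg,θ), we may assume that θ fixes all shared variables.

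Let v be shared. Since g is injective, h(v) is a term of g(α) for each α that contains v. So π(h(v)) occurs in B(fg(α)) for at least two distinct atoms fg(α), and is therefore a term of q. It follows that π(h(v)) = η(π(h(v))) = θ(v) = v. In particular, h(v) is a variable. The restriction σ of h to the shared variables is thus a π-lift, and g(α) supports α at σ. ∎

*Proof of Lemma 3.* We use w³ colors. A vertex of K is a tuple a = (c,C_1,C_2,C_3,H). Here C_1,C_2,C_3 are sets of colors, c is a color in none of them, and H ∈ 𝒞 has vertex set {c} ∪ C_1. There is an *arc* from a to a′ = (c′,C′_1,C′_2,C′_3,H′) if

- c′ ∈ C_1, C′_1 ⊆ C_2 and C′_2 ⊆ C_3, and
- H and H′ give the same label to each nonempty set of common vertices.

Two vertices are adjacent if there is an arc in either direction. The number of vertices is O(|Λ|^(2^w)).

A directed cycle of length i ≤ 3 through a would give c ∈ C_i, so there is none. The arcs therefore order each clique Q linearly, and Q has a *source* a with arcs to all other vertices of Q. The colors of the vertices in Q are distinct and are vertices of the graph H of a. Give Q the label that this set of colors has in H. If Q′ ⊆ Q has another source a′, the arc from a to a′ ensures that the label of Q′ can also be read from H. So Q is isomorphic to an induced subgraph of H, and K satisfies 𝒞.

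Now let G be w-chordal and satisfy 𝒞. Let P_i(y) be the set of vertices reached from y by passing i times to a parent. The set P_1(y) ∪ P_2(y) ∪ P_3(y) consists of fewer than w³ vertices, all earlier than y. Color greedily so that χ(y) differs from the colors of these vertices. Set

κ(y) = (χ(y), χ(P_1(y)), χ(P_2(y)), χ(P_3(y)), H_y),

where H_y is the labeled clique {y} ∪ P_1(y) with its vertices renamed by χ.

We claim that there is an arc from κ(y) to κ(y′) whenever y′ ∈ P_1(y). The first condition is immediate. For the second, it suffices that χ is injective on {y} ∪ P_1(y) ∪ P_1(y′). It is injective on cliques, and χ(y) differs from the other colors in this set. It remains to compare a vertex x ∈ P_1(y) outside {y′} ∪ P_1(y′) with the vertices of P_1(y′). Such an x is a later neighbor of y′, so P_1(y′) ⊆ P_2(x). This proves the claim.

Hence κ is a homomorphism. If y is the last vertex of a clique Y, then κ(y) is the source of κ(Y), so Y and κ(Y) have the same label. ∎

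*Proof of Lemma 4.* The base B and the label sets have polynomial size. So do K and the set of at most |B|(|K|+1)^w candidate atoms. Up to renaming nulls, ch(φ) has at most (1 + ‖O‖)(2w)^w atoms, and graph search finds them. Support can thus be tested in polynomial time, and 𝓕_q is computable in polynomial time.

*Condition 1.* Extended by the identity on constants and far terms, π is a homomorphism from F_K to B. Since B maps to U(q), we have q ⊆_O F_K.

*Condition 2.* Suppose F_K ⊆_O q, and take σ from Lemma 2. It maps shared variables injectively to vertices of K, and by (F1) it preserves adjacency.

- In Case 1, K has a clique with w+1 vertices, which is impossible.
- In Case 2, σ(v_1),…,σ(v_m) all have the same bit, while σ(v_1) and σ(v_m) must have different bits.
- In Case 3, σ blames ρ, and whenever it blames a variable it blames a child of that variable. So it blames some atom α. An atom of F_K supports α at σ, contrary to (F2).

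*Covering p.* Let B_far be the set of atoms of B without near terms, and let M = B ∪ U(B_far), with fresh nulls. By the construction of B:

- (M1) An atom of M with a near term belongs to B.
- (M2) An atom of M with a term of q belongs to some N(α), α ∈ q. It has only near terms, and its terms from q are terms of α.

By (S2), rule matches on atoms with a near term are satisfied in B. All other atoms of M lie in the model U(B_far). So M is a model of O that contains q, and there is a homomorphism h from p to M.

Let G be the subgraph of G(p) induced by the variables y such that h(y) is near. It is w-chordal. We let y lie over h(y) and complete the labeling so that G satisfies one of the constraints of Step 2. In Case 1 there is nothing to do.

In Case 2 we assign bits along a witnessing order of G. By (M2), adjacent vertices over the cycle lie over equal or consecutive variables. Since m ≥ 4, a clique of such vertices lies over a single edge of the cycle. On this clique the constraint says that all bits are equal, after flipping those over v_m if the edge is {v_1,v_m}. The parents of a vertex form a clique that already satisfies the constraint, so the vertex can be given a suitable bit.

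In Case 3 we are in the second situation of the lemma. We define, from the leaves upward, when an h-lift τ of S(ι) into var(p) is *good* for the item ι.

- It is good for an atom α if some atom of p supports α at τ.
- It is good for a variable v if it extends to an h-lift of S(v) ∪ {v} whose restriction to S(ι) is good for ι, for each child ι of v.

Otherwise it is *bad*. Suppose the empty lift were good for all roots. Going through the shared variables in order, we would obtain one lift at which every atom of q is supported by an atom of p. The remaining variables of q are private to their atoms, so this would give p ⊆_O q. Hence the empty lift is bad for some root ρ. By assumption, ρ is not a detached atom. We use the constraint for ρ.

Consider a nonempty clique Y of G. If there is an item ι such that h maps Y bijectively onto S(ι) and the inverse map is bad for ι, let the label of Y name one such item. Otherwise it names none. Then an h-lift blames ι only if its restriction to S(ι) is bad for ι.

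To check the constraint, let τ be an h-lift of S(v) ∪ {v} onto a clique, and suppose it blames v. Its restriction to S(v) is bad for v, so its restriction to S(ι) is bad for some child ι of v. The label of τ(S(ι)) therefore names an item ι′ with S(ι′) = S(ι). This item is also a child of v, and τ blames it.

In all three cases, Lemma 3 now gives a label-preserving homomorphism κ from G to K. Let g agree with κ on G and with h on all other terms of p. We show that g maps p to U(F_K).

First, B_far ⊆ F_K. Indeed, an atom without near terms can support only detached atoms at a π-lift, and these are never blamed. We may thus assume that U(B_far) ⊆ U(F_K).

Let β ∈ p. If h(β) has no near term, then g(β) = h(β) ∈ U(B_far). Otherwise h(β) ∈ B by (M1), and g(β) is a candidate atom that satisfies (F1). Suppose that, in Case 3, g(β) supports α at a π-lift τ that blames α. Then α is not detached, so h(β) contains a shared variable or a constant of q. By (M2), all terms of h(β) are near. Hence var(β) is a clique of G, and g(β) arises from β by renaming variables injectively. Pulling τ back along this renaming gives an h-lift that blames α and at which β supports α. This lift is both bad and good for α, a contradiction. So (F2) holds and g(β) ∈ F_K. ∎

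*Proof of Theorem 2.* Point 1 implies Point 3 by Theorem 1, and Point 3 implies Point 2. Assume Point 2. Let α be an atom, without loss of generality with variables x_1,…,x_m and no constants. With fresh unary symbols A_{ij}, set

q = {α} ∪ {A_{ij}(x_i) | 1 ≤ i ≤ m, 0 ≤ j ≤ w}.

This Boolean CQ is acyclic, reduced and has no detached atoms, so it has a frontier 𝓕. For each F ∈ 𝓕 fix a homomorphism π_F from U(F) to U(q). Let X be the finite set of all π_F(z), where F ∈ 𝓕 and z is a term of F.

List ch(α) in an order of derivation. Since heads are single atoms, the old terms of each new atom occur in the atom from which it was derived. Thus every finite initial segment is acyclic, and the terms of ch(α) have a w-coloring χ that is injective on each atom. Let E be the set of atoms of ch(α) that contain some x_i, and let Z be the set of their terms.

*Claim.* Each nonempty finite initial segment W has a homomorphism to ch(α) that fixes all x_i and maps the terms of W ∩ E into X.

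To prove this, let p consist of W, the atoms A_{i0}(x_i), and the following atoms for each γ ∈ W, each x_i in γ and each j ∈ {0,…,w}:

- the atom γ with x_i replaced by a fresh variable y_{γij};
- a fresh copy of q ∖ {A_{ij}(x_i)}, with y_{γij} in the place of x_i.

The CQ p is acyclic, and q ⊆_O p. A match of q in U(p) would require an atom of p that contains, for each i, a term with all of A_{i0},…,A_{iw}. Such terms occur only in atoms of the fresh copies, and each copy lacks one for some i. So p ⊈_O q. Hence there is a homomorphism h from p to U(F) for some F ∈ 𝓕.

The symbols A_{ij} are fresh, so all h(x_i) and h(y_{γij}) are terms of F, and π_F(h(x_i)) = x_i. For fixed γ and i, the w+1 terms h(y_{γij}) are distinct, since identifying two of them would complete a copy of q. Let z ≠ x_i be a term of γ. Then h(z) shares an atom with each of these w+1 terms. A null of ch(φ) shares atoms with at most w terms of F, namely those of φ. So h(z) is a term of F, and π_F h proves the claim.

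Since X is finite, König's lemma gives a map ε: Z → X with the following property. Every finite subset of ch(α) has a homomorphism to ch(α) that fixes all x_i and agrees with ε on its terms from Z.

Let ν send each z ∈ Z ∖ {x_1,…,x_m} to a new variable (ε(z),χ(z)), and let it fix all other terms. Then ν is injective on each atom, and ν(E) is finite. Choose a finite E_0 ⊆ E with α ∈ E_0 and ν(E_0) = ν(E). Let E_1 consist of E_0 and all atoms obtained from it by one rule application.

We check that ν(E_1) is a star. The homomorphism from E_1 to ch(α) that agrees with ε factors through ν, which gives (S1). An atom of ν(E_1) that contains some x_i equals ν(γ) for some γ ∈ E_0, and it is a renaming of γ. Each rule match on it thus comes from a match on γ, whose head is in E_1. This gives (S2). ∎

## C Proofs for Section 4

*Proof of Theorem 3.* Write ∃R^i for i nested restrictions ∃R. For u = u_0…u_{n−1} ∈ {0,1}^n, define

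- G_j = ∃s_j.⊤,
- W_u = L_{u_0} ⊓ ∃(d⁻)².(L_{u_1} ⊓ ∃(d⁻)².( … L_{u_{n−1}})),
- P_u = ∃s.(W_u ⊓ ∃d^{2n}.⊤),
- X = ∃s.∃e^{2n}.(∃(d⁻)^{2n}.L_0 ⊓ ∃(d⁻)^{2n}.L_1),
- Q[C] = ∃r.G_1 ⊓ ∃r.(C ⊓ ∃r⁻.∃r.X).

Set q_u = Q[P_u] and g_j = Q[G_j]. All these ELIQs have O(n) atoms. We argue under O_m, with j ≤ m.

*Claim 1.* We have g_j ⊆ q_u and q_u ⊈ g_j for all j and u. For m = 2, the queries g_1 and g_2 are incomparable.

The tree generated by an s_j-atom contains all label sequences, so G_j implies P_u. This gives g_j ⊆ q_u. Neither q_u nor g_1 implies g_2, since s_2 does not occur in their universal models.

In U(q_u) and in U(g_2), the root has two r-successors a_1 and a_2, one for each conjunct of Q. Their s-successors lie in e-connected components in which each term has at most one d-predecessor and at most one label L_b. So neither a_1 nor a_2 satisfies X. The root is the only r-predecessor of a_1, so a_1 does not satisfy ∃r⁻.∃r.X. Moreover, a_2 does not satisfy G_1. Hence g_1 fails at the root, which proves Claim 1.

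*Claim 2.* If a is an answer to no g_j on an ABox A, then it is an answer to at most |A| of the queries q_u.

Take a match of q_u in U(A), with r-successors a_1 and a_2 of a for the two conjuncts. The term a_2 satisfies no G_j, since otherwise a would satisfy g_j. It does not satisfy X either, since otherwise a_1 would satisfy G_1 ⊓ ∃r⁻.∃r.X and a would satisfy g_1. Atoms s(a_2,y) are derived only from atoms s_j(a_2,y). So the s-atom that witnesses P_u belongs to A.

Suppose that two words u ≠ u′ use the same atom s(a_2,y), and let u_i ≠ u′_i. Then y has d-ancestors at distance 2i labeled L_0 and L_1. It also has a d-descendant y′ at distance 2n − 2i ≥ 2. By going back and forth along one edge, we reach y′ from y on an e-walk of length exactly 2n. So a_2 satisfies X, a contradiction. Distinct words thus use distinct atoms of A, which proves Claim 2.

For Point 1, consider examples that uniquely characterize g_1 under O_1. By Claim 1, each q_u holds on all positive examples and is not equivalent to g_1. It must therefore hold on some negative example. By Claim 2, the negative examples have at least 2^n atoms in total.

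For Point 2, the oracle maintains a set of candidates, initially all q_u. It answers as follows.

- A membership query that satisfies some g_j is answered "yes". Any other membership query is answered "no", and the candidates that it satisfies are discarded.
- If a hypothesis q_H is not implied by some g_j, then that g_j is returned as a positive counterexample.
- Otherwise q_H implies neither g_1 nor g_2, as they are incomparable. It is returned as a negative counterexample, and the candidates that it implies are discarded.

The answers are correct for all remaining candidates. By Claim 2, a query with N atoms discards at most N candidates. By both claims, each q_u is equivalent to at most |q_u| candidates. So the learner cannot stop before its queries have 2^n − |q_u| atoms in total.

Each counterexample has O(n) atoms or is a hypothesis of the learner. A polynomial query learner with a bounded number of equivalence queries would therefore pose queries of total size polynomial in n, a contradiction. ∎

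The same proof shows that the size of the star system matters in Theorem 4. Index s_j and T_{jb} by a depth, and stop generating children at depth 4n. Make G_j a unary symbol, with the rules G_j(x) → ∃y s_j^0(x,y) and s_j^i(x,y) → G_j(x). Both claims remain valid. The ontology has size polynomial in n, and each ch(α) is a star of size 2^{O(n)}. Learning still takes time 2^{Ω(n)}.

*Proof of Lemma 5.* Let D be the set of all Σ-atoms over c_1,…,c_k and variables z_1,…,z_w. A proper w-coloring of G(q_T) gives a homomorphism χ from q_T to D that sends each atom to a renaming of itself. For constant-free α ∈ D, let

D_α = {φ ∈ D | φ ⊈_O α}.

By linearity, a CQ implies α if and only if one of its atoms does. So D_α ⊈_O α. If q_T ⊆_O α, it follows that D_α ⊈_O q_T. If q_T ⊈_O α, then χ maps q_T into D_α. One membership query thus decides which case holds.

Let q_0 be the intersection of D and all sets D_α with q_T ⊈_O α. It contains χ(q_T) and implies none of these atoms α. Every constant-free Σ-atom is a renaming of an atom of D, so q_0 is as required. ∎

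*Proof of Lemma 6.* Lemma 7, applied to a derivation of q_T from q_i, gives |q_i| ≤ |q_T|.

Fix w extra variables. For an atom α of a query q, consider the Σ-atoms over S(α), the constants and the extra variables. Let Con(α) be the set of those that map to ch(α) by a homomorphism fixing S(α). Then |Con(α)| ≤ |Σ|(k+2w)^w. Associate with q the tuple

( |q|, number of shared variables of q, −∑_α |S(α)|, −∑_α |Con(α)| ).

On the queries q_i, this tuple takes polynomially many values. We show that it increases lexicographically.

Let (f,h) be a derivation of q_{i+1} from q_i. By Lemma 7, f is surjective, so the first component does not decrease. If it is unchanged, f is bijective, and by Lemma 7 the second component does not decrease. If that is unchanged too, h is a bijection between the shared variables. After renaming we may take it to be the identity. Then S(β) ⊆ S(f(β)) for all β ∈ q_{i+1}, so the third component does not decrease.

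If the third component is also unchanged, then S(β) = S(f(β)), and hence Con(β) ⊆ Con(f(β)), for all β. The set Con(f(β)) contains f(β), up to renaming its unshared variables. If equality held for all β, each β would support f(β) at the identity, giving q_{i+1} ⊆_O q_i. So the fourth component increases. ∎

*Disjointness constraints.* Let q_T be unary, with every atom connected to the answer variable, and let q be reduced for q_T. The chase of a detached atom of q has no constant and shares no term with the rest of U(q). It cannot be used by a derivation of q_T, so by Lemma 7 the query q has no detached atom. Any positive example can therefore replace q_0. If this example is satisfiable w.r.t. additional disjointness constraints, then so is every query posed by Algorithm 1, because the example implies it. On satisfiable ABoxes, disjointness constraints do not affect answers.

*Proof of Theorem 5.* We admit assertions ⊤(a) in ABoxes. We use the standard fact that each ABox has a model of O in which the CQ answers on individuals are exactly the certain answers. Let sub be the set of subconcepts of O.

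Certain answers are preserved under homomorphisms. A first-order query with this property on finite structures is equivalent to a union of CQs [18]; see also [5]. Moreover, only the connected component of an individual matters for the concepts entailed at it. So there is an ℓ with the following *locality* property: if C ∈ sub and A,O ⊨ C(a), then C(a) is already entailed by the part of A within distance ℓ of a.

*Types.* A *type* is a set t ⊆ sub that contains every C ∈ sub with O ⊨ ⊓t ⊑ C. A pair (t,t′) is *R-compatible* if for all ∃S.C ∈ sub:

- C ∈ t′ and O ⊨ R ⊑ S imply ∃S.C ∈ t;
- C ∈ t and O ⊨ R⁻ ⊑ S imply ∃S.C ∈ t′.

A *typed structure* is an interpretation that satisfies the role inclusions and assigns a type to each element, such that

- (T1) a concept name of O holds at an element exactly if it is in its type;
- (T2) the types at the ends of each r-edge are r-compatible;
- (T3) if ∃R.C is in the type of an element, then C is in the type of one of its R-successors.

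By induction on concepts, each element of a typed structure satisfies exactly those members of sub that are in its type. A typed structure is therefore a model of O.

A *step* is a triple (t,R,t′), with R a role over the signature of O, such that (t,t′) is R-compatible and O ⊨ ⊓t ⊑ ∃R.⊓t′. For such roles R, inspecting the R-successors of the root in the universal model of ⊓t shows:

(∗) If Y ⊆ sub and O ⊨ ⊓t ⊑ ∃R.⊓Y, there is a step (t,R,t′) with Y ⊆ t′.

*The linear ontology.* Take a fresh unary symbol P_t for each type t. Let L consist of the role inclusions of O and the rules

- P_t(x) → A(x) for concept names A ∈ t;
- P_t(x) → P_{t′}(x) for types t′ ⊆ t;
- P_t(x) → ∃y (R(x,y) ∧ P_{t′}(y)) for steps (t,R,t′).

This ontology is narrow. Obtain q* from q_T by adding P_{t(x)}(x) for each quantified or answer variable x, where t(x) is the type entailed at x by q_T and O. Then q* is w-chordal. We run the learner of Theorem 4 under L with target q*.

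Every model of O becomes a model of L when P_t is interpreted as ⊓t, and in this model q* and q_T have the same answers. So replacing each atom P_t(x) in the learner's output by the ELIQ ⊓t at x yields a w-chordal CQ equivalent to q_T under O. It remains to answer the learner's questions of the form p ⊆_L q*.

*An infinite model of O.* Build a universal model I of p and L as follows. Close p under the non-existential rules. Its terms have depth 0. For each resulting atom P_t(x) and each step (t,R,t′), give x a new R-child y with P_{t′}(y), and set t_y = t′. Recursively, give each new element y one child for each step that starts with t_y. Close again under the non-existential rules.

A new element y satisfies P_t exactly if t ⊆ t_y. By (∗), I is a model of L, and it is universal because it was obtained by applying rules. Also by (∗), the new elements with the types t_y form a typed structure I⁺, in which (T3) is witnessed by children.

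Let J have the elements (x,t) with P_t(x) ∈ I. A concept name of O holds at (x,t) if it is in t. Any other concept name of Σ holds at (x,t) if it holds at x in I. There is an r-edge from (x,t) to (x′,t′) if r(x,x′) ∈ I and (t,t′) is r-compatible. With the types given by the second components, J is a typed structure. Here (T3) follows from (∗) and the fact that I is a model of L.

*Claim 1.* We have p ⊆_L q* if and only if J satisfies q_T((c_1,t_1),…,(c_k,t_k)) for some types t_1,…,t_k.

A homomorphism h from q* to I gives the match x ↦ (h(x),t(x)) of q_T in J. Conversely, let x ↦ (h(x),t′_x) be such a match. Since J is a typed structure, t(x) ⊆ t′_x. Hence P_{t(x)}(h(x)) ∈ I, and h maps q* to I. This proves Claim 1.

*A finite ABox.* An element (x,t) of J has the depth of x. Let m = 2ℓ+1, and let δ be the maximal nesting depth of existential restrictions in O. For each x of depth at least m, merge all elements (x,t) of J into the single element x. On depths m and greater, the result coincides with I⁺. Let A_p be its restriction to depth at most m+δ. For fixed O, this ABox can be computed in polynomial time. Let pr be the projection from A_p to I.

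*Claim 2.* J maps to every model M of A_p and O, by a homomorphism that is the identity on depths less than m.

An element x of depth m satisfies ⊓t_x in A_p, since its descendants within δ levels are present. All steps are entailed by O, so the whole subtree of I⁺ below x maps to M with x fixed. Composing these maps with the merging map proves Claim 2.

*Claim 3.* Let tp(a) be the type entailed at a by A_p and O. Then a ↦ (pr(a),tp(a)) is a homomorphism from A_p to J.

We first show that these pairs are elements of J. Edges change the depth by at most one. If a = (x,t) has depth at most ℓ, the part of A_p within distance ℓ of a is contained in J. By locality, tp(a) ⊆ t. If a has depth greater than ℓ, then pr maps this part to I⁺. By locality, tp(a) ⊆ t_{pr(a)}. In both cases P_{tp(a)}(pr(a)) ∈ I. Concept assertions are preserved by the definition of J. Role assertions are preserved because entailed types are compatible along edges. This proves Claim 3.

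By Claims 1 to 3, and since J is a model of O, we have p ⊆_L q* if and only if

A_p,O ⊨ q_T((c_1,t_1),…,(c_k,t_k))

for some individuals (c_i,t_i) of A_p. For fixed O and k, this takes a constant number of membership queries. ∎

*Proof of Proposition 1.* In each case we give queries q and p in the class, with q ⊆ p and p ⊈ q, such that every example that separates them is exponential in the size of q. A learner with target q has to pose such an example, since otherwise it would behave identically with target p.

For bounded treewidth, let q be the Boolean directed cycle of length 2n. The query p has variables u↑ and u↓ for all nonempty binary words u of length at most n. For |u| = n we identify u↑ with u↓ and call it a leaf. For nonempty u with |u| < n and b ∈ {0,1}, add edges from (ub)↑ to u↑ and from u↓ to (ub)↓. For all u with |u| < n and all bits b ≠ b′, add a fresh directed path of length 2|ub| from (ub)↑ to (ub′)↓. Bags consisting of the variables of u, u0 and u1, extended along the paths, show that p has treewidth at most five.

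Sending u↑ to n − |u| and u↓ to n + |u| modulo 2n extends to a homomorphism from p to q, and exactly the leaves are sent to 0. The walks of length 2n from a leaf end at exactly the other leaves. So p has no closed walk of length 2n, while identifying two leaves creates one. An ABox that satisfies p but not q therefore has at least 2^n individuals.

For unbounded arity, let q = R(c_1,…,c_n). Let p consist of all atoms R(y_1,…,y_n) with y_i ∈ {c_i,z_i}, except q. This CQ is acyclic, since one of its atoms contains all its variables. On an example that satisfies p but not q, each z_i must be matched to an individual different from the i-th answer. The example therefore has at least 2^n − 1 atoms. ∎
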